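\documentclass[12pt]{amsart}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{thm}{\bf Theorem}
\newtheorem{lem}{\bf Lemma}
\newtheorem{cor}{\bf Corollary}
\newtheorem{pro}{\bf Proposition}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[Relaxation tending to 2]{Weak convergence of weighted averages of projections with relaxation tending to 2}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{convex feasibility, over-relaxation, variable weights, weak convergence}
\subjclass[2020]{Primary 47J25; Secondary 47H09, 90C25}

\begin{abstract}
We determine how fast the relaxation parameters of the simultaneous projection method with variable weights may approach 2 without loss of weak convergence in Hilbert space. For two convex sets we give a necessary and sufficient condition on arbitrary monotone bounds for the weights and the relaxation. For any number $N\ge2$ of sets, a monotone lower bound $c_n$ on Szwarc's coefficients guarantees weak convergence if and only if $\liminf c_n\log n>0$, whereas $\sum c_n=\infty$ is enough in finite dimension.
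\end{abstract}
\maketitle

\section{Introduction and preliminaries}

A common point of finitely many convex sets can be sought by repeatedly taking a relaxed average of the projections onto them. The usual convergence proofs in Hilbert space keep the weights away from 0 and the relaxation away from 2; see \cite{BB} and the survey in \cite[Section 4]{CRZ}. Bauschke and Borwein \cite[Thm 3.20(ii)]{BB} replaced both restrictions by the divergence of a series, and Szwarc \cite{Sz} weakened their condition in Euclidean space by means of a sharper descent inequality. These conditions give convergence in finite dimension. In Hilbert space the theorem of \cite{BB} gives only one weak cluster point in the intersection.

There are two reasons to expect more. If the weights are constant, weak convergence holds for all relaxation parameters with $\sum\alpha_n(2-\alpha_n)=\infty$, by a theorem of Reich \cite{R}. If there are at most three sets, products of projections converge weakly in any order, by a theorem of Dye and Reich \cite{DR}.

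We find the exact condition for two sets. If the weights vary but stay away from 0, Reich's condition remains sufficient. If they may tend to 0, however slowly, the relaxation can approach 2 only at a logarithmic speed, which we determine. The same criterion holds for any number of sets when the bound for the distance of the relaxation from 2 is at most a constant multiple of the bound for the weights. It follows that the series conditions of \cite{BB} and \cite{Sz} do not imply weak convergence, even for two cones. The closest negative results known to us are Hundal's example of norm divergence for two sets \cite{H}, and the example of weak divergence for a countable family due to Borodin and Kopeck\'a \cite[Example 3]{BK}.

Throughout, $C_1,\ldots,C_N$, $N\ge 2$, are closed convex subsets of a real Hilbert space, with nonempty intersection $C$ and projections $P_1,\ldots,P_N$. After a translation we assume that $0\in C$. The function
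$$G(x)=\max_j d(x,C_j)$$
is convex and 1-Lipschitz. We use the notation of \cite{Sz}. For $\beta_j\ge0$ with $s=\sum_{j=1}^N\beta_j\le2$ let
$$Q_\beta=I-\sum_{j=1}^N\beta_j(I-P_j).$$
Thus $s$ is the relaxation parameter, and we call the $\beta_j$ weights. We study the sequence
$$x^{(n)}=Q_{\beta^{(n)}}(x^{(n-1)}),\qquad n\ge1,$$
and write $s^{(n)}=\sum_j\beta^{(n)}_j$. Each $Q_\beta$ is nonexpansive and fixes the points of $C$. Hence $x^{(n)}$ converges weakly to a point of $C$ as soon as all its weak cluster points lie in $C$ (see \cite[Thm 2.16]{BB}). This is the case if $G(x^{(n)})\to0$.

\section{Auxiliary results}

Given $x$ and $\beta$, put
$$r_j=x-P_jx,\qquad w=\frac12\sum_{j=1}^N\beta_jr_j,\qquad D=2\sum_{j=1}^N\beta_j\|r_j\|^2-4\|w\|^2,$$
so that $Q_\beta x=x-2w$. For $x=x^{(n-1)}$ and $\beta=\beta^{(n)}$ we write $r^{(n)}_j$, $w_n$, $D_n$.

\begin{pro}\label{basic}
For every $z$ we have
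\begin{align}
\|Q_\beta x-z\|^2&=\|x-z\|^2-D+2\sum_j\beta_j\ip{r_j}{z-P_jx}\label{id}\\
&\le\|x-z\|^2-D+2\sum_j\beta_j\ip{r_j}{z-P_jz}.\label{fejer}
\end{align}
Moreover
\begin{equation}\label{D}
D=2(2-s)\|w\|^2+2\sum_j\beta_j\|r_j-w\|^2\ \ge\ (2-s)\sum_j\beta_j\|r_j\|^2 .
\end{equation}
\end{pro}
\begin{proof}
Both identities follow by expanding the squares. For (\ref{fejer}) use $\ip{r_j}{P_jz-P_jx}\le0$. For the inequality in (\ref{D}) use $4\|w\|^2\le s\sum_j\beta_j\|r_j\|^2$ in the definition of $D$.
\end{proof}

We first treat weights that stay away from 0.

\begin{thm}\label{bounded}
If $\inf_{n,j}\beta^{(n)}_j>0$ and $\sum_n(2-s^{(n)})=\infty$, then $x^{(n)}$ converges weakly to a point of $C$.
\end{thm}
\begin{proof}
By (\ref{id}) with $z=0$, the nonnegative numbers $D_n$ and $\ip{r_j^{(n)}}{P_jx^{(n-1)}}$ tend to 0. By (\ref{D}), $r^{(n)}_j-w_n\to0$. For $q\in C_j$ we have $\ip{r_j^{(n)}}{q}\le\ip{r_j^{(n)}}{P_jx^{(n-1)}}$, and therefore
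\begin{equation}\label{oneside}
\limsup_n\,\ip{w_n}{q}\le0,\qquad q\in C_1\cup\ldots\cup C_N .
\end{equation}

We claim that $u_n=\|w_n+w_{n+1}\|=\frac12\|x^{(n+1)}-x^{(n-1)}\|$ tends to 0. The points $p_n=P_1x^{(n-1)}$ satisfy
$$p_n=x^{(n-1)}-w_n+o(1)=x^{(n)}+w_n+o(1).$$
Hence the projection inequality $\|x^{(n)}-p_n\|^2\ge\|x^{(n)}-p_{n+1}\|^2+\|p_{n+1}-p_n\|^2$ gives
$$u_n^2\le\|w_n\|^2-\|w_{n+1}\|^2+o(1).$$
Also $x^{(n)}=(2P_1-I)x^{(n-1)}+o(1)$ and $2P_1-I$ is nonexpansive, so $u_{n+1}\le u_n+o(1)$. Summing over $L$ consecutive indices we get $L\limsup u_n^2\le\sup\|w_n\|^2$ for every $L$. This proves the claim.

By the claim and (\ref{oneside}), $\ip{w_n}{q}\to0$ for $q\in\bigcup C_j$, and so for all $q$ in the closed linear span of these sets. If $q$ is orthogonal to this span, then
$$\ip{x^{(n)}}{q}=\ip{x^{(0)}}{q}\prod_{k\le n}(1-s^{(k)})\to0,$$
and again $\ip{w_n}{q}\to0$. Thus $w_n$, and with it each $x^{(n)}-P_jx^{(n)}$, tends weakly to 0. Every weak cluster point of $x^{(n)}$ therefore lies in $C$.
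\end{proof}

When the weights are small we estimate $G$ at the last iterate. We compare the iterates with a moving average of their predecessors, a device used by Zamani and Glineur \cite{ZG} for the subgradient method.

\begin{lem}\label{hardy}
Let $A,B\ge1$ and $n\ge4A^4$. Let vectors $X_0,\ldots,X_n$, $Y_1,\ldots,Y_{n-1}$ and numbers $a_1,\ldots,a_n\ge0$ satisfy
$$\sum_ka_k^2\le\Lambda:=\|X_0\|^2-\|X_n\|^2,\qquad\|Y_k\|\le\|X_0\|,\qquad G(Y_k)\le Ba_k .$$
Assume that for all $z$, all $1\le k\le n$ and all $\theta\in[0,A^{-2}]$, with only $\theta=0$ required for $k=n$, the point $z'=(1-\theta)z+\theta Y_k$ satisfies
\begin{equation}\label{hyp}
\|X_k-z'\|^2\le(1-\theta)^2\|X_{k-1}-z\|^2-\tfrac14a_k^2+2Aa_kG(z').
\end{equation}
Then $G(X_n)\le2(1+32AB/\log n)\sqrt\Lambda$.
\end{lem}
\begin{proof}
Let $\gamma=1/(16AB)$, let $\theta_k=\gamma/(n-k+A^2)$ for $k<n$, and let $\theta_n=0$. Define
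$$z_0=0,\quad z_k=(1-\theta_k)z_{k-1}+\theta_kY_k,\qquad v_0=1,\quad v_k=\frac{v_{k-1}}{1-\theta_k},$$
and $b_k=v_ka_k$. Then $v_kz_k=\sum_{l\le k}\theta_lv_lY_l$ and $\sum_{l\le k}\theta_lv_l=v_k-1$. As $G$ is convex and $G(0)=0$, we have $v_kG(z_k)\le B\sum_{l\le k}\theta_lb_l$. Multiplying (\ref{hyp}) by $v_k^2$ and summing gives
$$v_n^2\|X_n-z_n\|^2\le\|X_0\|^2-\frac14\sum_{k=1}^nb_k^2+\frac18\sum_{l=1}^n\frac{b_l}{n-l+1}\sum_{k=l}^nb_k .$$
By the inequalities of Cauchy--Schwarz and Hardy, the double sum is at most $2\sum b_k^2$. So, with $V=v_n$, the vector $W=V(X_n-z_n)$ has norm at most $\|X_0\|$.

The point $Y=Vz_n/(V-1)$ is a convex combination of the $Y_k$, and $X_n=V^{-1}W+(1-V^{-1})Y$. Hence
$$\|X_n\|^2=V^{-1}\|W\|^2+(1-V^{-1})\|Y\|^2-(V-1)\|X_n-Y\|^2,$$
which gives $\|X_n-Y\|^2\le\Lambda/(V-1)$. Furthermore
$$G(Y)\le\frac{VB}{V-1}\sum_k\theta_ka_k\le\frac V{V-1}\sqrt\Lambda .$$
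Therefore $G(X_n)\le2(1+(V-1)^{-1})\sqrt\Lambda$. Finally,
\[V-1\ge\sum_k\theta_k\ge\gamma\log\frac n{2A^2}\ge\frac\gamma2\log n.\qedhere\]
\end{proof}

\begin{pro}\label{last}
Let $0<\delta\le1$, let $s^{(k)}\le2-\delta$ for $1\le k\le n$, and put $E=\sum_{k\le n}\min_j\beta_j^{(k)}$. Suppose that one of the following holds:
\begin{itemize}
\item[(i)] $\beta^{(k)}_j\ge\eps>0$ for all $j$ and $k\le n$, and $\kappa=\sqrt{2/(\eps\delta)}$;
\item[(ii)] $N=2$ and $\kappa=196/\delta$.
\end{itemize}
If $E\ge12\kappa^4$, then
$$G(x^{(n)})\le2\Big(1+\frac{32\kappa}{\log(E/3)}\Big)\big(\|x^{(0)}\|^2-\|x^{(n)}\|^2\big)^{1/2}.$$
\end{pro}
\begin{proof}
In both cases we apply Lemma \ref{hardy} with $AB=\kappa$ and with at least $E/3$ terms.

(i) Take $X_k=x^{(k)}$, $Y_k=\frac12(x^{(k-1)}+x^{(k)})$, $a_k^2=D_k$, $A=\sqrt{2/\delta}$ and $B=\eps^{-1/2}$. Fix a step and drop its index. Then $Y=x-w$, and (\ref{D}) gives
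$$d(Y,C_j)\le\|r_j-w\|\le Ba,\qquad\sum_j\beta_j\|r_j\|\le Aa .$$
Since $(1-\theta)(x-z)=x-z'-\theta w$, we have
\begin{multline*}
\|Q_\beta x-z'\|^2-(1-\theta)^2\|x-z\|^2\\
=(1-\theta/2)\big(\|Q_\beta x-z'\|^2-\|x-z'\|^2+2\theta\|w\|^2\big).
\end{multline*}
For $\theta\le\delta/2$ we have $2\theta\|w\|^2\le D/2$ by (\ref{D}). Now (\ref{hyp}) follows from (\ref{fejer}).

(ii) Divide the steps $1,\ldots,n$ into consecutive windows, closing a window as soon as the sums of $\beta_1$ and of $\beta_2$ over it are both at least 1. The last window may be incomplete. In every window one of the two sums is at most 3, so there are at least $E/3$ windows.

Consider a window leading from $X$ to $X'$, and assume by symmetry that $\sum\beta_2\le3$. Here and below, sums run over the window. Put $a^2=\sum D$ and $e=a/\sqrt\delta$. By (\ref{D}),
$$\sum\big(\beta_1\|r_1\|^2+\beta_2\|r_2\|^2\big)\le e^2,\qquad\text{hence}\qquad\sum\beta_2\|r_2\|\le2e .$$
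We claim that $\|\sum\beta_1r_1\|\le12e$. This is clear if $\sum\beta_1<1$. Otherwise consider the shortest initial part of the window in which the sum of $\beta_1$ reaches 1. The path travelled in this part has length at most $\sqrt6\,e$, and $\|r_1\|\le e$ at one of its points. So $\|X-P_1X\|\le4e$. The maps $I-\beta_1(I-P_1)$ are nonexpansive and fix $P_1X$. Hence all iterates in the window lie within $4e+\sum\beta_2\|r_2\|\le6e$ of $P_1X$, and so within $10e$ of $X$. The claim follows from $\sum\beta_1r_1=X-X'-\sum\beta_2r_2$.

Summing (\ref{fejer}) over the window we now obtain, for all $z$,
$$\|X'-z\|^2\le\|X-z\|^2-a^2+28e\,G(z).$$
In a complete window we also have $\|r_2\|\le e$ at some point, and thus $G(X)\le11e$. So Lemma \ref{hardy} applies to the endpoints $X_k$ of the windows, with $Y_k=X_{k-1}$ and $A=B=14/\sqrt\delta$.
\end{proof}

\section{Main result}

Let $\eps_n\in(0,1/N)$ and $\delta_n\in(0,1)$ be nonincreasing sequences, and put
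$$E_n=\eps_1+\ldots+\eps_n .$$
We call the sequence $\beta^{(n)}$ \emph{admissible} if
$$\beta_j^{(n)}\ge\eps_n\quad(1\le j\le N),\qquad s^{(n)}\le2-\delta_n\qquad\text{for all }n.$$

\begin{thm}\label{main}
Assume that $N=2$, or that $N\ge3$ and $\sup\delta_n/\eps_n<\infty$. The following conditions are equivalent.
\begin{itemize}
\item[(a)] For all closed convex sets $C_1,\ldots,C_N$ with a common point in a Hilbert space, every admissible sequence and every $x^{(0)}$, the sequence $x^{(n)}$ converges weakly to a point of $C$.
\item[(b)] $\sum\eps_n=\sum\delta_n=\infty$, and either $\inf\eps_n>0$ or
\begin{equation}\label{crit}
\liminf_{n\to\infty}\ \delta_n(\eps_n+\delta_n)\log^2E_n>0 .
\end{equation}
\end{itemize}
The implication {\rm(a)}$\Rightarrow${\rm(b)} holds for every $N\ge2$ with no assumption on $\delta_n/\eps_n$, even if {\rm(a)} is assumed only for cones in $\ell^2$ with $C_2=\ldots=C_N$.
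\end{thm}

The coefficients introduced in \cite{Sz} are
$$\nu_j^{(n)}=\frac{2\beta_j^{(n)}(2-s^{(n)})}{\beta_j^{(n)}+2-s^{(n)}}.$$
By \cite[Thm 2]{Sz}, the bounds $\nu^{(n)}_j\ge c_n>0$ imply convergence in $\mathbb R^d$ whenever $\sum c_n=\infty$. The counterpart in Hilbert space is the following.

\begin{cor}\label{nu}
Let $N\ge2$ and let $c_n\in(0,1/N)$ be nonincreasing. The bounds $\nu_j^{(n)}\ge c_n$ guarantee weak convergence to a point of $C$, for all Hilbert spaces, sets and starting points, if and only if
$$\liminf_{n\to\infty}c_n\log n>0 .$$
\end{cor}
\begin{proof}
The ratio of $\nu^{(n)}_j$ to $\min(\beta^{(n)}_j,2-s^{(n)})$ lies in $[1,2]$. Apply Theorem \ref{main} with $\eps_n=\delta_n=c_n/2$ for sufficiency, and with $\eps_n=\delta_n=c_n$ for necessity. Since $n\eps_n\le E_n\le n$, in both cases (b) is equivalent to the stated condition.
\end{proof}

\noindent{\bf Example.} Let $\delta_n\asymp(\log n)^{-2}$. Then (a) holds if $\eps_n$ is constant, and fails for every sequence $\eps_n\to0$. For $\eps_n\asymp\delta_n$, all admissible sequences satisfy the series conditions of \cite[Thm 3.20(ii)]{BB} and \cite[Thm 2]{Sz}, and yet one of them produces a weakly divergent orbit.

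\medskip
\noindent{\bf Example.} Let $N=2$. For $\eps_n\asymp(\log n)^{-a}$ and $\delta_n\asymp(\log n)^{-b}$ with $a>0$ and $b\ge0$, condition (a) holds exactly when $b+\min(a,b)\le2$. For $\eps_n\asymp1/n$ it holds exactly when $\liminf\delta_n\log\log n>0$.

\medskip
\noindent{\bf Remark.} If $N\ge3$ and $\delta_n/\eps_n$ is unbounded, the proof below shows that (b) is sufficient once $\delta_n(\eps_n+\delta_n)$ is replaced by $\delta_n\eps_n$ in (\ref{crit}). We do not close the gap between the two conditions in that case.

\begin{proof}[Proof of {\rm(b)}$\Rightarrow${\rm(a)}]
If $\inf\eps_n>0$, apply Theorem \ref{bounded}. Assume (\ref{crit}), and fix $m$. We use Proposition \ref{last} for the steps $m+1,\ldots,n$, with $\eps=\eps_n$ and $\delta=\delta_n$. We take case (ii) if $N=2$ and $\eps_n<\delta_n$, and case (i) otherwise. By (\ref{crit}), $\kappa=O(\log E_n)$, while $E\ge E_n-E_m$ and $E_n\to\infty$. So the proposition applies for large $n$ and gives
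$$\limsup_nG(x^{(n)})\le c\,\big(\|x^{(m)}\|^2-\lim_n\|x^{(n)}\|^2\big)^{1/2},$$
where $c$ does not depend on $m$. Letting $m\to\infty$ we get $G(x^{(n)})\to0$.
\end{proof}

The converse occupies the last two sections.

\section{Perturbation}

We will keep the true orbit close to an explicit sequence of points. In this section $C_1$ and $C_2$ are closed convex cones. For such a cone $K$, let $K^\circ=\{q:\ip qx\le0\text{ for }x\in K\}$ and $R_K=2P_K-I$. Recall that $x-P_Kx$ belongs to $K^\circ$ and is orthogonal to $P_Kx$. From now on the constants in $O(\cdot)$ are absolute.

Fix $0<\delta\le\mu\le1/10$ and put $\lambda=1-\mu$. Let $S_1$ and $S_2$ be the operators $Q_\beta$ with $\beta=(2-\delta)(\lambda_1,\lambda_2)$, where $(\lambda_1,\lambda_2)$ is $(\lambda,\mu)$ and $(\mu,\lambda)$ respectively. Let
$$\Phi(x,z)=\|x-z\|^2-\|z\|^2=\|x\|^2-2\ip xz .$$
We say that $z$ \emph{can be moved to $z'$ at cost $\gamma$} if some finite product $S$ of $S_1$ and $S_2$ satisfies
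$$\Phi(Sx,z')\le\Phi(x,z)+\gamma\qquad\text{for all }\|x\|\le1.$$
The costs of successive moves add up. The empty product moves $z$ to any $z'$ at cost $2\|z-z'\|$. We use this last fact freely to make small corrections.

\begin{pro}\label{pert}
Let $(\lambda_1,\lambda_2)$ be either of the two pairs above, let $q_i\in C_i^\circ$, and put $q=\lambda_1q_1+\lambda_2q_2$. Then any $z$ can be moved to $z-2q$ at cost
$$\delta\|q\|^2+8\mu\|q_1-q_2\|^2+4\max_id(z-q_i,C_i).$$
\end{pro}
\begin{proof}
Let $s=2-\delta$, $r=\lambda_1r_1+\lambda_2r_2$ and $d=\max_id(z-q_i,C_i)$. Then $Q_\beta x=x-sr$ and $\|Q_\beta x\|^2\le\|x\|^2-D$, where
$$D=s\delta\|r\|^2+2s\lambda\mu\|r_1-r_2\|^2 .$$
We have $\ip x{q_i}\le\ip{r_i}{q_i}$. Since $r_i\in C_i^\circ$ and $\|r_i\|\le1$, we also have $\ip{r_i}z\le\ip{r_i}{q_i}+d$. Therefore
\begin{align*}
\Phi(Q_\beta x,z-2q)&-\Phi(x,z)\le-D+2s\ip r{z-2q}+4\ip xq\\
&\le-D+(2s+4)\sum_i\lambda_i\ip{r_i}{q_i}-4s\ip rq+4d\\
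&=-D+2\delta\ip rq+(2s+4)\lambda\mu\ip{r_1-r_2}{q_1-q_2}+4d .
\end{align*}
Complete the squares in $r$ and in $r_1-r_2$, using $1\le s\le2$.
\end{proof}

\begin{cor}\label{refl}
If $K\supset C_i$ is a closed convex cone and $\|z\|\le1$, then $z$ can be moved to $R_Kz$ at cost $O(\mu+d(P_Kz,C_i))$.
\end{cor}
\begin{proof}
Take $\lambda_i=\lambda$ and $q_i=z-P_Kz$, and $q_j=z-P_jz$ for the other index. Then $z-2q=R_Kz+O(\mu)$.
\end{proof}

\noindent{\bf Remark.} Let $d,v$ be an orthonormal basis of a plane, let $0<\omega\le1$, and let $K$ be the wedge $0\le\ip xd\le\omega\ip xv$. Measure the polar angle $\varphi$ from $v$ towards $d$. On the half-plane $|\varphi|\le\pi/2$, the map $R_K$ preserves the norm. It replaces $\varphi<0$ by $-\varphi$, and $\varphi>\arctan\omega$ by $2\arctan\omega-\varphi$. Hence $R_K$ maps this half-plane into itself and brings each of its points into $K$ in $O(1/\omega)$ steps.

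\section{Divergence for two cones}

We prove that (a) implies (b). Take first all $C_j=\{0\}$, so that $x^{(n)}=\prod_{k\le n}(1-s^{(k)})\,x^{(0)}$. The choices $\beta^{(n)}_j=\eps_n$ and $\beta^{(n)}_j=(2-\delta_n)/N$ show that both series in (b) must diverge. It remains to disprove (a) when
\begin{equation}\label{neg}
\eps_n\to0,\qquad E_n\to\infty,\qquad\liminf\delta_n(\eps_n+\delta_n)\log^2E_n=0 .
\end{equation}
Then also $\delta_n\to0$.

The orbit will repeat the following cycle. Until a late time $n$ it rests near a unit vector that is within $O(1/E_n)$ of both cones. It then climbs a chain of about $\log E_n$ orthonormal vectors, along which the distance from the cones doubles at each link. From the top of the chain it passes to a fixed vector $y_0$, and from there to the next resting place. Carrying an orbit along orthonormal vectors with summable losses is the scheme of the norm divergence examples \cite{H,KP}. Here the orbit must also return to $y_0$, and each link may cost only about $\sqrt{\delta_n(\eps_n+\delta_n)}$.

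We begin with the last part of the cycle. Let $y_0,y_1,\ldots,v_1,v_2,\ldots$ be an orthonormal system in $\ell^2$ with an infinite-dimensional orthogonal complement, and let $d_l=(y_l-y_{l-1})/\sqrt2$. Define the cone $K_1$ by the inequalities
$$0\le\ip x{d_l}\le l^{-1}\ip x{v_l}$$
for all even $l\ge2$, and the cone $K_2$ by the same inequalities for all odd $l$. The map $R_{K_i}$ acts as in the Remark on each of the mutually orthogonal planes spanned by $d_l,v_l$, with $l$ of the given parity. It is the identity on their orthogonal complement.

\begin{lem}\label{exit}
Given $0<\gamma<1$ and $l_0$, there are a finite set $J$ of integers greater than $l_0$ and points $z_0=y_0,z_1,\ldots,z_L$, each obtained from the preceding one by $R_{K_1}$ or $R_{K_2}$, such that:
\begin{itemize}
\item[(i)] the coordinates of these points along $y_0$ and along every $v_l$ are nonnegative, and those along $v_l$ vanish for $l\notin J$;
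\item[(ii)] $\|z_L-e\|\le\gamma$ for a unit vector $e$ which is a nonnegative combination of the $v_l$, $l\in J$.
\end{itemize}
\end{lem}
\begin{proof}
On the closed span of the $y_l$, let $\Pi_1$ average the coordinates along $y_{l-1}$ and $y_l$ for every even $l$, and let $\Pi_2$ do so for every odd $l$. The corresponding orthogonal projections of $\ell^2(\mathbb Z)$ have no common nonzero fixed vector and commute with the shift by 2. By von Neumann's theorem on alternating projections, there is $j$ such that $\|(\Pi_1\Pi_2)^jy_l\|\le\gamma/4$ for all even $l>2j$.

Take a large even $l$. Applying $R_{K_2}$ and $R_{K_1}$ alternately leads from $y_0$ through $y_1,y_2,\ldots$ to $y_l$. Now apply $R_{K_2}$ until the point lies in $K_2$, then $R_{K_1}$ until it lies in $K_1$, and do this $j$ times. By the Remark each run is finite, and (i) holds with $J=\{l-2j,\ldots,l+2j\}$. By the inequalities defining $K_i$, a run acts on the $y$-component as $\Pi_i$ does, with an error of norm at most $1/(l-2j)$. So for large $l$ the $y$-component of the final unit vector has norm at most $\gamma/2$. Let $e$ be its normalized $v$-component.
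\end{proof}

\noindent{\bf Parameters.} Let $\gamma_p=2^{-p}\gamma_0$ for $p\ge1$, where $\gamma_0$ is a small absolute constant. Apply Lemma \ref{exit} with $\gamma=\gamma_p$ to get lengths $L_p$ and vectors $e^p$, with pairwise disjoint sets $J_p$. Choose integers $m_p\ge1/\gamma_p$ and put $\zeta_p=2^{-5m_p/2}$. By (\ref{neg}) we can choose $n_p$ so that
$$\mu_p=N(\eps_{n_p}+\delta_{n_p}),\qquad M_p=\lceil\log_2E_{n_p}\rceil$$
satisfy $M_p>m_p$ and
\begin{equation}\label{choice}
M_p\sqrt{\mu_p\delta_{n_p}}+\mu_p(\zeta_p^{-2}+L_{p+1})+(N+L_p)2^{-M_p}\le\gamma_p .
\end{equation}

\noindent{\bf The cones.} For each $p$ we build a chain. We drop the index $p$ and write $\delta=\delta_{n_p}$, $\lambda=1-\mu$. Let $e_M=e^p$. Enlarge the orthonormal system by new vectors $e_m,\ldots,e_{M-1}$ and $o_m,\ldots,o_M$, different for different $p$. For $m<k\le M$ put
$$g_k=2^{-k}(3e_k+2e_{k-1}),\quad h_k=2^{-k}(4e_k+3e_{k-1}),\quad g_k'=g_k-\frac\mu\lambda h_k,$$
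and let
$$g_m=\zeta e_m,\qquad h_m=\zeta e_m+\zeta^2y_0,\qquad g_m'=0 .$$
For $m\le k\le M$ consider the \emph{upper} and the \emph{lower} constraint
$$\ip x{g_k}\le\ip x{o_k}\le\ip x{h_k},\qquad\quad-\ip x{g_k'}\le\ip x{o_k}\le0 .$$
Let $C_1$ consist of those $x\in K_1$ which, in every chain, satisfy the upper constraints with $k-m$ even and the lower constraints with $k-m$ odd. Let $C_2$ consist of those $x\in K_2$ which satisfy all the remaining constraints. Both sets are closed convex cones. We call the closed span of all the vectors $o_k$ \emph{vertical}, and its orthogonal complement \emph{horizontal}.

\begin{lem}\label{climb}
If $\gamma_0$ is small enough, then in each chain, with its own $\mu$ and $\delta$:
\begin{itemize}
\item[(i)] $e_k$ can be moved to $e_{k-1}$ at cost $O(\sqrt{\mu\delta}+k^{-2})$, for $m<k\le M$;
\item[(ii)] $e_m$ can be moved to $y_0$ at cost $O(2^{-m/2}+\mu\zeta^{-2})$.
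\end{itemize}
\end{lem}
\begin{proof}
A small $\gamma_0$ makes $\mu$ and $1/m$ small. Fix $k\in[m,M]$ and put $\eta=2^{-k}$. Vectors with an index outside $[m,M]$ are understood to be 0. If $k>m$, let $T\in[\eta,1]$ be a number chosen later and put $\rho=\eta T$. If $k=m$, put $T=1$ and $\rho=\eta^2$. The \emph{active} indices are $k$ and those of $k\pm1$ which lie in $(m,M]$.

We move in blocks of at most ten steps. A block starts at a point
\begin{equation}\label{state}
u+c+\sum_{l\text{ active}}t_lo_l,\qquad u=ae_k+be_{k-1},\quad0\le a,b\le2,
\end{equation}
where $t_k=O(T)$ and $t_l=\mu\ip u{g_l}$ for $l\ne k$. Here $c=c_0\rho(e_{k-2}+\ldots+e_{k+1})$, with a large absolute constant $c_0$. The purpose of $c$ is to keep the coordinates along the chain nonnegative.

\emph{One step.} Throughout a block we evaluate the constraints at the fixed vector $u$. For each $l$ they define two intervals,
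$$[\ip u{g_l},\ip u{h_l}]\qquad\text{and}\qquad[-\ip u{g_l'},0],$$
one for each cone. Let $z$ be the current point, with vertical coordinates $t_l$. We check below that at every step $t_k=O(T)$, that $t_l=O(\eta)$ for the other active indices, and that no active $t_l$ is interior to either of its intervals.

Let $f_{il}\in\{g_l,h_l,-g_l',0\}$ be the vector giving the endpoint of the interval of $C_i$ on the side of $t_l$. Then
$$q_i=\sum_{l\text{ active}}\big(t_l-\ip u{f_{il}}\big)(o_l-f_{il})\in C_i^\circ .$$
We have $q_i=O(T)$ and $q_1-q_2=O(\eta)$, and the horizontal part of $q_i$ is $O(\rho)$. Put $f_l=\lambda_1f_{1l}+\lambda_2f_{2l}$. The move of Proposition \ref{pert} replaces $t_l$ by
\begin{equation}\label{vert}
t_l'=2\ip u{f_l}-t_l .
\end{equation}
After a correction of size $O(\mu\eta^2)$, it changes the horizontal part by
\begin{equation}\label{hor}
\sum_{l\text{ active}}(t_l-t_l')f_l .
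\end{equation}

We must estimate $d(z-q_i,C_i)$. If $k=m$, multiples of $y_0$ of size $O(\zeta^2)=O(\eta\rho)$ appear in $z-q_i$ and in (\ref{hor}), and we discard them. The horizontal part of $z-q_i$ is then a combination of $e_{k-2},\ldots,e_{k+1}$ equal to $u+O(\rho)$. Its coefficients are nonnegative if $c_0$ is large. Hence it lies in $K_1\cap K_2$, and all intervals evaluated at it are nonempty. They differ from those at $u$ for at most five indices, and their endpoints differ by $O(\eta\rho)$. For inactive indices, and for the other chains, the intervals at $u$ are $\{0\}$. The only exception is $l=m$ when $k=m+1$, where the endpoints are $O(\zeta)$. Adjusting the vertical coordinates, we see that $d(z-q_i,C_i)=O(\eta\rho)$, with an extra $O(\zeta)$ in the exceptional case. So one step costs
\begin{equation}\label{cost}
O(\delta T^2+\mu\eta^2+\eta\rho),\qquad\text{plus }O(\zeta)\text{ if }k=m+1 .
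\end{equation}

\emph{One block.} Let $C_i$ be the cone with the upper constraint of index $k$. A \emph{$j$-block}, where $j\in\{1,4\}$, consists of one step with $S_{3-i}$ followed by $2j+1$ steps with $S_i$.

Let $l=k\pm1$ be active, and write $g=\ip u{g_l}$ and $h=\ip u{h_l}$. Then $0\le g\le h\le\frac32g$. For this index, the weight $\lambda$ falls on the upper constraint in the first step and on the lower one afterwards. By (\ref{vert}), $t_l$ takes the values
$$\mu g,\qquad(2-3\mu)g,\qquad2\mu h-(2-3\mu)g,\qquad\mu g,\quad\mu g,\ \ldots$$
Indeed, the first value lies between the two intervals, the second above both and the third below both. So the successive vectors $f_l$ are
$$\lambda g_l,\qquad\mu h_l,\qquad\mu g_l-\lambda g_l',\qquad\mu g_l,\ \ldots$$
The total contribution of this index to (\ref{hor}) is $-2g\,g_l+2g\,g_l+O(\mu\eta^2)=O(\mu\eta^2)$. Thus the neighbours of $k$ have almost no effect.

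Let $\Delta=O(\rho)$ be the total contribution of the index $k$ to (\ref{hor}). After a correction of size $O(\mu\eta^2+\eta\rho)$, the block ends at a point of the form (\ref{state}), with $u+\Delta$ in place of $u$ and with a new value of $t_k$. The whole block has the cost (\ref{cost}).

\emph{Proof of} (i). Let
$$T=c_1\eta\min\big(\sqrt{\mu/\delta},\,k^2\big),$$
where $c_1$ is a large absolute constant. Then $c_1\eta\le T\le1$, as $m$ is large. Suppose that a $j$-block starts with $t_k=t=T+O(\eta)$. Then $t_k$ lies alternately above and below both intervals. The successive vectors $f_k$ are $\mu h_k,f,\lambda h_k,f,\ldots,\lambda h_k,f$, where $f=\lambda g_k-\mu g_k'$. Put $\phi_j=(j+1)f-(\mu+j\lambda)h_k$. The block replaces $t$ by $\tilde t$ and $u$ by $u+\Delta$, where
$$\tilde t=t+2\ip u{\phi_j},\qquad\Delta=-2T\phi_j+O(\eta^2).$$
By the definition of $g_k$ and $h_k$,
$$\phi_1=\eta(2e_k+e_{k-1})+O(\mu\eta),\qquad\phi_4=-\eta(e_k+2e_{k-1})+O(\mu\eta),$$
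and all these vectors lie in the span of $e_k,e_{k-1}$. So a 1-block does not decrease $t$, a 4-block does not increase it, and each of them increases $b-a$ by at least $\eta T$. Moreover (\ref{vert}) and (\ref{hor}) give $2\ip u\Delta=t^2-\tilde t^{\,2}$, that is,
\begin{equation}\label{energy}
\|u+\Delta\|^2+\tilde t^{\,2}=\|u\|^2+t^2+\|\Delta\|^2 .
\end{equation}

At cost $O(T)$, move $e_k$ to the point (\ref{state}) with $a=\sqrt{1-T^2}$ and $b=t=T$. Use a 1-block whenever $t\le T$ and a 4-block otherwise. This keeps $t=T+O(\eta)$. Stop as soon as $\min(a,b)<T/2$. Since $\Delta=O(\eta T)$, both coefficients remain positive. While $a,b\le2$ there can be only $O(1/(\eta T))$ blocks, because $b-a$ increases, and (\ref{energy}) gives $\|u\|^2=1+O(\eta T)$. So the bound $a,b\le2$ persists, and the process stops after $O(1/(\eta T))$ blocks.

It cannot stop with $b<T/2$. Indeed, $a-b\le1-T$ would then give $\|u\|^2<1-T+T^2/2\le1-T/2$, which is impossible for small $\eta$. Hence $a<T/2$, and the final point is $e_{k-1}+O(T)$. By (\ref{cost}), the total cost is
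$$O\big(\delta T/\eta+\mu\eta/T+\eta^{1/2}+T\big)=O\big(\sqrt{\mu\delta}+k^{-2}\big).$$

\emph{Proof of} (ii). Now $k=m$ and $\zeta=\eta^{5/2}$. Consider the points (\ref{state}) with $u=\cos\varphi\,e_m$ and $t_m=\sin\varphi$, where $0\le\varphi\le\pi/2$. Both intervals of index $m$ are single points. In a 1-block, apart from the discarded multiples of $y_0$, the vector $f_m$ equals $\mu\zeta e_m$ once and then $\lambda\zeta e_m$ three times. By (\ref{vert}) and (\ref{hor}), the block increases $\varphi$ by $2(\lambda-\mu)\zeta$, after a correction of size $O(\zeta^2)$. In $O(1/\zeta)$ blocks, each of cost $O(\mu+\eta^3)$, the angle goes from 0 to within $O(\zeta)$ of $\pi/2$. The corrections at the two ends are $O(\eta)$. Hence $e_m$ can be moved to
$$o=(o_m-\zeta e_m)/\sqrt{1+\zeta^2}$$
at cost $O(\mu/\zeta+\eta^{1/2})$.

The upper constraint of index $m$ defines a cone $K\supset C_1$, namely
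$$0\le\ip xo\le\omega\ip x{y_0},\qquad\omega=\zeta^2/\sqrt{1+\zeta^2}.$$
By the Remark, $O(\zeta^{-2})$ applications of $R_K$ take $o$ to $y_0+O(\zeta^2)$. The projections onto $K$ of the points on the way have the form $\tau o+\sigma y_0$ with $0\le\tau\le\zeta^2\sigma\le\zeta^2$. They are within $O(\zeta^3)$ of $\tau o_m+\sigma y_0\in C_1$. By Corollary \ref{refl}, $o$ can be moved to $y_0$ at cost $O(\mu\zeta^{-2}+\zeta)$.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{main}]
Put $C_j=C_2$ for $j>2$, and let $x^{(0)}=e^1$. All iterates lie in the unit ball. We define the weights in cycles $p=1,2,\ldots$, the $p$th of which leads from $e^p$ through $y_0$ to $e^{p+1}$.

If the $p$th cycle begins before time $n_p$, use $\beta^{(n)}_j=\eps_n$ for all $j$ until that time. These weights are admissible and have $s^{(n)}\le1$. By (\ref{fejer}) and (\ref{D}), such a step increases $\Phi(\,\cdot\,,e^p)$ by at most $s^{(n)}G(e^p)^2$. Since $G(e^p)\le3\cdot2^{-M_p}$, the total increase is at most
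$$9NE_{n_p}4^{-M_p}\le9N2^{-M_p}.$$

After time $n_p$ use the operators $S_1,S_2$ with $\mu=\mu_p$ and $\delta=\delta_{n_p}$, dividing the weight of the second cone equally among $C_2,\ldots,C_N$. These steps are admissible because $\eps_n$ and $\delta_n$ are nonincreasing. By Lemma \ref{climb}, they move $e^p$ to $y_0$ at cost
$$O\big(M_p\sqrt{\mu_p\delta_{n_p}}+m_p^{-1}+\mu_p\zeta_p^{-2}\big).$$

Next follow the $L_{p+1}$ reflections of Lemma \ref{exit} from $y_0$ towards $e^{p+1}$. Each projection onto $K_i$ occurring there is the midpoint of two consecutive points, so it has property (i) of that lemma. It therefore satisfies all constraints of $C_i$, except possibly the one of index $M_{p+1}$ in the chain $p+1$. Its distance from $C_i$ is at most $3\cdot2^{-M_{p+1}}$. By Corollary \ref{refl}, $y_0$ is moved to $e^{p+1}$ at cost
$$O\big(L_{p+1}(\mu_p+2^{-M_{p+1}})+\gamma_{p+1}\big).$$

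By (\ref{choice}), the sum of all these costs over all cycles is $O(\gamma_0)$. Choose $\gamma_0$ so small that it is at most $1/9$. We have $\Phi(x^{(0)},e^1)=-1$, and $\Phi(x,z)=\|x-z\|^2-1$ for every unit vector $z$. Hence in the $p$th cycle one iterate lies within $1/3$ of $e^p$ and a later one lies within $1/3$ of $y_0$. Since $e^p\perp y_0$,
$$\liminf_n\,\ip{x^{(n)}}{y_0}\le\tfrac13<\tfrac23\le\limsup_n\,\ip{x^{(n)}}{y_0}.$$
The sequence $x^{(n)}$ does not converge weakly.
\end{proof}

\end{document}
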